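\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\bf Multiscale Randomized Optimal Consensus:\\ Sharp Convergence Times on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast $n$ agents can reach an optimal consensus when each of them, at each time step, must choose between averaging with its neighbors and projecting onto its own convex solution set. Let $H$ be the maximal hitting time of the weight matrix and $\kappa$ the regularity constant of the sets. We give a randomized rule in which the projection probability is redrawn from a dyadic range every $O(H)$ steps. It reaches accuracy $\varepsilon$ in $O(\kappa^2H\log^2 n\,\log(1/\varepsilon))$ steps on every strongly connected digraph. On each network, every rule needs order $\kappa^2H\log(1/\varepsilon)$ steps in the worst case, even if it knows all the sets. For rules that do not look at the sets, the factor $\log^2 n$ cannot be removed. On the directed cycle the optimal order for such rules is $\kappa^2 n\log^2 n$, whereas any constant decision probabilities need $\kappa^2n^{3/2}$ and the deterministic projected consensus algorithm needs $\kappa^2n^2$. The upper bound extends to time-varying row-stochastic weights, to gradient steps, and to sets without linear regularity. The analysis rests on a chaining inequality across projection probabilities.
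\end{abstract}

\section{Introduction}

Many tasks of a multi-agent system require a decision that is acceptable to all agents, although each agent knows only its own requirements and hears only from a few neighbors. An agent can communicate, and move toward its neighbors, or it can compute, and move toward a decision that it prefers. How the agents should divide their time between these two operations is a basic design question.

Without individual requirements the task is consensus, which repeated averaging solves under mild connectivity conditions \cite{tsi,jad,mor}. When agent $i$ accepts only the points of a closed convex set $X_i$, averaging can be alternated with projection onto $X_i$. This is the projected consensus algorithm of Nedi\'c, Ozdaglar and Parrilo \cite{nop}. Related schemes allow approximate projections \cite{lou} or solve linear equations \cite{mou}. Nedi\'c and Liu \cite{nl} proved a geometric rate for row-stochastic weights, using the quadratic comparison functions of \cite{touri}. Their network coefficient is of order $n^{-2}$ on a cycle with $n$ nodes. For gradient methods, linear rates with a common minimizer are known for doubly stochastic weights \cite{kol}. Row-stochastic weights have been treated with additional state variables and repeated communication rounds \cite{liang1,liang2}.

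Shi and Johansson \cite{sj} made the choice between the two operations random: each agent averages with probability $p$ and projects with probability $1-p$. They proved almost sure convergence. In an experiment on a directed cycle with three nodes, the deterministic algorithm was faster on average, and $p=1/2$ was the best of the values tried. They left open the convergence rate and the optimal decision probability. A random choice between computation and communication has since become a standard device in federated learning \cite{hr,proxskip}.

In this paper, we answer these questions by optimizing over all decision rules. We call a rule oblivious if its choices do not depend on the sets or on the states. Such rules include those of \cite{nop,sj}, and they are natural because testing whether a projection is useful usually costs as much as the projection. We show that the best convergence time on any fixed network lies between $\kappa^2H$ and $\kappa^2H\log^2n$, up to absolute constants and the factor $\log(1/\varepsilon)$. The upper bound is attained by an oblivious rule. For all possible values of $n$ and $H$ there is a network on which no oblivious rule does better. On the directed cycle, every choice of constant probabilities loses a factor of order at least $\sqrt n/\log^2n$, and the deterministic algorithm loses at least $n/\log^2n$.

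The reason is a conflict between two effects. If projections are rare, an important constraint is often missed. If they are frequent, a state that travels along a directed path can be led through a sequence of slowly turning sets, and satisfy each in turn while making almost no progress. Our rule draws the projection probability at random from a dyadic range. The key lemma shows that two runs whose probabilities differ by a factor of two stay close, unless one of them makes progress. Chaining this estimate connects a run that never projects to a run that enforces every constraint. Hence, if no scale makes progress, the state was almost feasible from the start.

Several ingredients have precedents. Slowly turning lines are a classical bad example for cyclic projections, and a factor $\log^2n$ appears in Oswald's analysis of linear relaxation methods by triangular truncation \cite{oswald,oz}. Our summation over scales is modeled on the Rademacher--Menshov inequality \cite{ks}. For a single token moving along a Markov chain, Even \cite{even} obtained upper and lower bounds in terms of the hitting time, and our first lower bound is in the same spirit. In that setting, Hendrikx \cite{hen} skips updates for a mixing time, and Dorfman and Levy \cite{dl} use random dyadic batch sizes. Isolating one node with dyadic probabilities, as we do in the consensus analysis, comes from radio networks \cite{bgi}. To the best of our knowledge, the chaining inequality for nonlinear local steps and the sharp bound for oblivious rules are new.

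Section 2 collects the tools that we need. Section 3 describes the model and the algorithm and proves two basic lemmas. The convergence theorems for directed graphs are in Section 4, and the matching lower bounds are in Section 5. Section 6 treats bidirectional graphs, Section 7 compares the algorithms on the directed cycle, and Section 8 concludes.

\section{Preliminaries}

This section fixes notation and recalls facts on stochastic matrices \cite{seneta}, convex functions \cite{nesterov} and random walks \cite{af}.

\subsection{Stochastic Matrices}

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. A nonnegative matrix $W$ is {\it stochastic} if $W\one=\one$. For $x=(x_1,\dots,x_n)\in(\R^d)^n$ we write $(Wx)_i=\sum_jW_{ij}x_j$. Inequalities between vectors in $\R^n$ are entrywise. The ergodicity coefficient
$$
\tau(W)=\frac12\max_{i,l}\sum_j|W_{ij}-W_{lj}|
$$
satisfies $\tau(W)\le1$ and $\tau(WW')\le\tau(W)\tau(W')$. If all entries of some column of $W$ are at least $\theta$, then $\tau(W)\le1-\theta$.

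\subsection{Convex Analysis}

The Euclidean norm is $|\cdot|$. For a closed convex set $K$, the projection onto $K$ is $P_K$, and $|v|_K=|v-P_K(v)|$.

\begin{lem}\label{lem:convex}
Let $\varphi:\R^d\to[0,\infty)$ be convex with $1$-Lipschitz gradient, and let $\varphi(z)=0$. Then for all $x,y\in\R^d$ and $a\ge b\ge0$:

(i) $|\nabla\varphi(x)|^2\le2\varphi(x)$, and $\sqrt{2\varphi}$ is $1$-Lipschitz;

(ii) $|x-\nabla\varphi(x)-z|^2\le|x-z|^2-2\varphi(x)$;

(iii) $\big|(x-a\nabla\varphi(x))-(y-b\nabla\varphi(y))\big|^2\le|x-y|^2+2(a-b)\varphi(y)+4a^2\varphi(x)+4b^2\varphi(y)$.
\end{lem}
\pf We have $\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac12|y-x|^2$. The choice $y=x-\nabla\varphi(x)$ gives the first claim of (i). The same inequality then gives $2\varphi(y)\le(\sqrt{2\varphi(x)}+|y-x|)^2$, which is the second claim.

Since $\nabla\varphi(z)=0$, Theorem 2.1.5 of \cite{nesterov} gives $\langle\nabla\varphi(x),x-z\rangle\ge\varphi(x)+\frac12|\nabla\varphi(x)|^2$. Expanding the square proves (ii).

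By convexity, $\langle\nabla\varphi(y),x-y\rangle\le\varphi(x)-\varphi(y)\le\langle\nabla\varphi(x),x-y\rangle$. Hence
$$
-2\langle a\nabla\varphi(x)-b\nabla\varphi(y),x-y\rangle\le2(a-b)(\varphi(y)-\varphi(x))\le2(a-b)\varphi(y).
$$
By (i), $|a\nabla\varphi(x)-b\nabla\varphi(y)|^2\le4a^2\varphi(x)+4b^2\varphi(y)$. This proves (iii). \epf

\subsection{Random Walks}

Let $A$ be an irreducible stochastic matrix with stationary distribution $\pi$. Let $H_{ij}$ be the expected number of steps that the Markov chain with matrix $A$ needs to reach $j$ from $i$, with $H_{ii}=0$. The {\it hitting time} of $A$ is $H=\max_{i,j}H_{ij}$. The expected return time to $i$ is $1/\pi_i$, so
\begin{equation}\label{eq:return}
1/\pi_i\le H+1\quad\mbox{for all }i,\qquad\mbox{and hence}\qquad H\ge n-1\ge1 .
\end{equation}
We use Wald's identity in the following form. If $\xi_1,\xi_2,\dots\ge0$ have the same mean, and $M$ is a random nonnegative integer such that $\{M\ge a\}$ is independent of $\xi_a$ for each $a$, then $\E\sum_{a\le M}\xi_a=\E\xi_1\cdot\E M$.

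\section{Problem Formulation}

In this section, we describe the class of decision rules, present the multiscale algorithm, and derive its one-step properties.

\subsection{Multi-agent Model}

The agents in $\mathcal V$ seek a common minimizer of $\sum_{i=1}^nf_i$ over $\R^d$. Only agent $i$ has access to $f_i$ and to its solution set $X_i=\arg\min f_i$. The state of agent $i$ at time $k=0,1,\dots$ is $x_i(k)\in\R^d$, and $x(0)$ is deterministic.

\subsubsection{Communication Graph}

At time $k$, agent $i$ gives weight $a_{ij}(k)$ to agent $j$. The graph at time $k$ has an arc from $j$ to $i$ when $a_{ij}(k)>0$.

\medskip
\noindent{\bf A1} {\it (Arc Weights)} The matrices $A(k)=(a_{ij}(k))$ are stochastic and nonrandom.
\medskip

We impose no lower bound on positive weights and no condition on column sums. Random graphs are discussed in Remark \ref{rem:random}. By a {\it fixed network} we mean that $A(k)\equiv A$ with $A$ irreducible.

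\subsubsection{Local Information}

A {\it local step} of agent $i$ replaces its state $v$ by $v-\nabla\varphi_i(v)$.

\medskip
\noindent{\bf A2} {\it (Local Steps)} Each $\varphi_i:\R^d\to[0,\infty)$ is convex, has a $1$-Lipschitz gradient, and vanishes exactly on $X_i$.

\noindent{\bf A3} {\it (Common Solution)} $X_0=\bigcap_{i=1}^nX_i\neq\emptyset$.

\begin{remark}
The main case is $\varphi_i=\frac12|\cdot|_{X_i}^2$ with $X_i$ closed and convex, where the local step is the projection $P_{X_i}$. If $f_i$ is convex with $\beta$-Lipschitz gradient, one can instead take $\varphi_i=(f_i-\min f_i)/\beta$. The local step is then a gradient step.
\end{remark}

Fix $z_0\in X_0$, and put
$$
\rho_0=\max_i|x_i(0)-z_0|,\qquad G(v)=\max_i2\varphi_i(v).
$$
By Lemma \ref{lem:convex}(i), $\sqrt G$ is $1$-Lipschitz.

\begin{defn}
Let $\kappa\ge1$ and $\delta\ge0$. The problem is $(\kappa,\delta)$-regular if
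\begin{equation}\label{eq:reg}
|v|_{X_0}^2\le\kappa^2G(v)+\delta^2\qquad\mbox{whenever }|v-z_0|\le\rho_0 .
\end{equation}
It is $\kappa$-regular if this holds with $\delta=0$.
\end{defn}

For projections, $\kappa$-regularity is the usual linear regularity $|v|_{X_0}\le\kappa\max_i|v|_{X_i}$ on the ball \cite{bb}. For each $\delta>0$, every problem is $(\kappa,\delta)$-regular for some $\kappa$. Indeed, $G$ is continuous and positive on the compact part of the ball where $|v|_{X_0}\ge\delta$.

\subsubsection{Decision Rules}

At each time, each agent performs one of two updates:
\begin{equation}\label{eq:rule}
x_i(k+1)=\begin{cases}
(1-s)\,x_i(k)+s\,(A(k)x(k))_i, & \mbox{averaging, with some } s=s_i(k)\in[0,1],\\
x_i(k)-\nabla\varphi_i(x_i(k)), & \mbox{local step.}
\end{cases}
\end{equation}
A {\it decision rule} is any way of making these choices, possibly at random. It is {\it oblivious} if the joint law of all the choices does not depend on $\varphi_1,\dots,\varphi_n$ or on $x(0)$. It may depend on the network, and the choices may be correlated across agents and times. The algorithm of \cite{sj} uses independent coins and $s=1$. The algorithm of \cite{nop} alternates between the two updates, with $s=1$.

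\begin{defn}
(i) A rule achieves a global optimal consensus almost surely (a.s.) if, with probability one, all $x_i(k)$ converge to a common limit $x_\infty\in X_0$.

(ii) The convergence time $K(\kappa,\varepsilon)$ of a rule is the least $K$ such that, on every $\kappa$-regular problem, (i) holds and $\E|x_i(k)-x_\infty|^2\le\varepsilon^2\rho_0^2$ for all $i$ and all $k\ge K$.
\end{defn}

\subsubsection{Multiscale Algorithm}

The algorithm has a phase length $T\ge1$, base rates $r_i\in(0,1/4]$, and an integer $L\ge2$. Time is divided into {\it phases} of $T$ steps. {\it Block} $m=0,1,\dots$ starts at time $2Tm$ and consists of a flipping phase followed by a sticking phase. Each phase has a {\it scale} $\nu$, common to all agents and uniformly distributed on $\{0,1,\dots,L\}$. Different phases use independent randomness, and all coins are independent given the scales.

\begin{itemize}
\item {\it Flipping phase.} Put $q_i^\nu=2^{-\nu}r_i$ for $\nu<L$, and $q_i^L=0$. At every step,
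\begin{equation}\label{eq:alg}
x_i(k+1)=\begin{cases}
x_i(k)+\dfrac{(A(k)x(k))_i-x_i(k)}{2(1-q_i^\nu)}, & \mbox{with probability }1-q_i^\nu,\\[3mm]
x_i(k)-\nabla\varphi_i(x_i(k)), & \mbox{with probability }q_i^\nu.
\end{cases}
\end{equation}
\item {\it Sticking phase.} Each agent flips one coin and becomes {\it stubborn} with probability $2^{-\nu}$. Stubborn agents take local steps throughout the phase. The others average with $s=1/2$.
\end{itemize}

\begin{remark}
This rule is oblivious, and the agents exchange only their states. They need a common clock and $O(\log L)$ common random bits per phase, which can be drawn in advance. The value $s=1/(2(1-q_i^\nu))\in[1/2,2/3]$ in (\ref{eq:alg}) makes the mean amount of averaging the same at every scale.
\end{remark}

The network enters the analysis through a {\it marked walk} that runs backward in time. Started at $(i,k)$, it has $Z_k=i$. Given $Z_{t+1}=l$, its step $t$ is as follows:
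\begin{itemize}
\item with probability $1/2$, $Z_t$ is drawn from row $l$ of $A(t)$;
\item with probability $r_l$, $Z_t=l$ and the step is {\it marked at $l$};
\item with probability $1/2-r_l$, $Z_t=l$ without a mark.
\end{itemize}
Its transition matrix is $B(t)=(I+A(t))/2$.

\medskip
\noindent{\bf A4} {\it (Number of Scales)} $L=\lceil\log_2N\rceil+1$, where $N\ge n$ bounds the expected number of marked steps within one phase, from any starting node and time.
\medskip

The choice $N=\max\{n,T\}$ is always valid. Assumptions A1--A3 are in force throughout, and A4 is in force whenever the multiscale algorithm is used.

\subsection{Basic Properties}

For any decision rule, define a stochastic matrix $W(k)$ as follows. Its $i$th row is that of $I$ if agent $i$ takes a local step at time $k$, and that of $(1-s_i(k))I+s_i(k)A(k)$ otherwise.

\begin{lem}\label{lem:path}
Let $k\le k'$, $W=W(k'-1)\cdots W(k)$ and $\zeta\in X_0^n$. On every sample path, $W\zeta\in X_0^n$ and
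\begin{equation}\label{eq:path}
|x_i(k')-(W\zeta)_i|^2\le\sum_jW_{ij}|x_j(k)-\zeta_j|^2 .
\end{equation}
In particular, for every $z\in X_0$,
\begin{equation}\label{eq:mono}
|x_i(k')-z|^2\le\sum_jW_{ij}|x_j(k)-z|^2,\qquad |x_i(k')|_{X_0}^2\le\sum_jW_{ij}|x_j(k)|_{X_0}^2 .
\end{equation}
\end{lem}
\pf The set $X_0$ is convex, so $W\zeta\in X_0^n$. For one step, (\ref{eq:path}) follows from Lemma \ref{lem:convex}(ii) if agent $i$ takes a local step, and from convexity of $|\cdot|^2$ otherwise. Induction gives the general case. For (\ref{eq:mono}), take $\zeta_j=z$ and $\zeta_j=P_{X_0}(x_j(k))$, respectively. \epf

Thus all states stay in the ball on which (\ref{eq:reg}) holds.

Next consider one flipping phase, with its times relabeled $t=0,\dots,T$. Let $x^\nu(t)$ be the run of (\ref{eq:alg}) at a fixed scale $\nu$ from a deterministic state $x^\nu(0)=y$. Define its {\it dissipation} by
$$
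e_l^\nu(t)=\E\Big[\frac16\sum_ja_{lj}(t)\,|x_j^\nu(t)-x_l^\nu(t)|^2+2q_l^\nu\varphi_l(x_l^\nu(t))\Big].
$$

\begin{lem}\label{lem:step}
Let $z\in X_0$ and $v_l^\nu(t)=\E|x_l^\nu(t)-z|^2$. Then

(i) $\E[x_l^\nu(t+1)\,|\,x^\nu(t)]=(B(t)x^\nu(t))_l-q_l^\nu\nabla\varphi_l(x_l^\nu(t))$;

(ii) $\E|x_l^\nu(t+1)-x_l^\nu(t)|^2\le2e_l^\nu(t)$;

(iii) $v^\nu(t+1)\le B(t)v^\nu(t)-e^\nu(t)$.
\end{lem}
\pf Translate so that $z=0$, and condition on $x=x^\nu(t)$. Write $q=q_l^\nu$, $s=1/(2(1-q))$, $a_{lj}=a_{lj}(t)$ and $u=\sum_ja_{lj}x_j$. Part (i) follows from $(1-q)s=1/2$. We will use the identity
\begin{equation}\label{eq:var}
\sum_ja_{lj}|x_j-x_l|^2=\sum_ja_{lj}|x_j-u|^2+|u-x_l|^2 .
\end{equation}
The conditional mean square displacement is $q|\nabla\varphi_l(x_l)|^2+\frac s2|u-x_l|^2$. Since $s\le2/3$, Lemma \ref{lem:convex}(i) and (\ref{eq:var}) give (ii).

By Lemma \ref{lem:convex}(ii), the conditional mean of $|x_l^\nu(t+1)|^2$ is at most
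\begin{align*}
&q\big(|x_l|^2-2\varphi_l(x_l)\big)+(1-q)\big((1-s)|x_l|^2+s|u|^2-s(1-s)|u-x_l|^2\big)\\
&\quad=\frac12|x_l|^2+\frac12\sum_ja_{lj}|x_j|^2-\frac12\sum_ja_{lj}|x_j-u|^2-\frac{1-s}2|u-x_l|^2-2q\varphi_l(x_l).
\end{align*}
Now $1-s\ge1/3$ and (\ref{eq:var}) give (iii). \epf

\section{Directed Graphs}

In this section, we bound the convergence time of the multiscale algorithm.

Start the marked walk at node $i$ at the end of a phase, and consider the probability that it makes a step marked at $l$ within that phase. Let $\theta_m$ be the minimum of these probabilities over $i,l\in\mathcal V$ and over the two phases of block $m$. Put
$$
\Theta(k)=\sum_{m<\lfloor k/(2T)\rfloor}\theta_m .
$$
Our two upper bounds are the following.

\begin{thm}\label{thm:main}
If $\sum_m\theta_m=\infty$, the multiscale algorithm achieves a global optimal consensus a.s. If moreover the problem is $(\kappa,\delta)$-regular, then for all $i$ and $k$,
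$$
\E|x_i(k)-x_\infty|^2\le8\rho_0^2\cdot2^{-\Theta(k)/(420\kappa^2L^2)}+16\delta^2 .
$$
\end{thm}

\begin{thm}\label{thm:fixed}
On a fixed network, take $T=\lceil20H\rceil$, $r_i=1/(4\pi_i(H+1))$ and $N=8n$. Then A4 holds, the algorithm achieves a global optimal consensus a.s., and on every $(\kappa,\delta)$-regular problem
$$
\E|x_i(k)-x_\infty|^2\le9\rho_0^2\exp\Big(-\frac{c\,k}{\kappa^2H\ln^2n}\Big)+16\delta^2 ,
$$
where $c>0$ is an absolute constant. With $r_i=1/4$ and $N=T$, which requires no knowledge of $\pi$, the same holds with $\ln^2(H+1)$ in place of $\ln^2n$.
\end{thm}

\begin{remark}\label{rem:random}
If the matrices $A(k)$ are random and independent of the scales and coins, Theorem \ref{thm:main} applies conditionally on them. Suppose, along the lines of \cite{sj}, that positive weights are at least $\eta$, and that the joint graphs over consecutive windows of $b$ steps are strongly connected independently, with probability bounded away from zero. Take $T=nb$ and $r_i=1/4$. In each strongly connected window, the set of nodes that the walk can reach grows unless it is already $\mathcal V$. So $\theta_m\ge(\eta/2)^T/4$ when all windows of block $m$ are strongly connected, and $\Theta(k)$ grows linearly a.s.
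\end{remark}

The flipping phases bring the states close to $X_0$, and the sticking phases bring them close to each other. We treat these two effects in turn, and then specialize to fixed networks.

\subsection{Set Convergence}

We keep the setting of Lemma \ref{lem:step}, with the same initial state $y$ at all scales. Let $\mu^\nu(t)=\E x^\nu(t)$. Define the accumulated dissipation by $D^\nu(0)=0$ and $D^\nu(t+1)=B(t)D^\nu(t)+e^\nu(t)$. In terms of the marked walk,
\begin{equation}\label{eq:D}
D_l^\nu(t)=\E\Big[\sum_{t'<t}e^\nu_{Z_{t'+1}}(t')\ \Big|\ Z_t=l\Big].
\end{equation}
The first lemma says that runs at adjacent scales can separate only by dissipating.

\begin{lem}\label{lem:adjacent}
For $0\le\nu<L$, $l\in\mathcal V$ and $0\le t\le T$,
$$
|\mu_l^\nu(t)-\mu_l^{\nu+1}(t)|^2\le4\big(D_l^\nu(t)+D_l^{\nu+1}(t)\big).
$$
\end{lem}
\pf First let $\nu\le L-2$. Run $x^\nu$ and $x^{\nu+1}$ with independent coins, and put $w_l(t)=\E|x_l^\nu(t)-x_l^{\nu+1}(t)|^2$. Condition on $x=x^\nu(t)$ and $x'=x^{\nu+1}(t)$. Write $q=q_l^\nu$ and $q'=q_l^{\nu+1}=q/2$.

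The two next states of agent $l$ are conditionally independent. Their mean square distance is therefore the squared distance between their conditional means plus their two conditional variances. By Lemma \ref{lem:step}(ii), the variances have total expectation at most $2e_l^\nu(t)+2e_l^{\nu+1}(t)$. By Lemma \ref{lem:step}(i), the difference of the conditional means is
$$
\frac12\big(A(t)(x-x')\big)_l+\frac12\Big[\big(x_l-2q\nabla\varphi_l(x_l)\big)-\big(x_l'-2q'\nabla\varphi_l(x_l')\big)\Big].
$$
By convexity and Lemma \ref{lem:convex}(iii) with $a=2q$ and $b=2q'$, its squared norm is at most
$$
\sum_jB_{lj}(t)|x_j-x_j'|^2+2q'\varphi_l(x_l')+8q^2\varphi_l(x_l)+8q'^2\varphi_l(x_l').
$$
Since $q,q'\le1/4$, the last three terms have total expectation at most $e_l^\nu(t)+2e_l^{\nu+1}(t)$. Hence
$$
w(t+1)\le B(t)w(t)+4\big(e^\nu(t)+e^{\nu+1}(t)\big).
$$
As $w(0)=0$, we get $w(t)\le4(D^\nu(t)+D^{\nu+1}(t))$, and Jensen's inequality gives the claim.

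Now let $\nu=L-1$. By Lemma \ref{lem:step}(i),
$$
\mu^L(t+1)=B(t)\mu^L(t),\qquad\mu^\nu(t+1)=B(t)\mu^\nu(t)-h(t),
$$
where $h_l(t)=q_l^\nu\,\E\nabla\varphi_l(x_l^\nu(t))$. Lemma \ref{lem:convex}(i) gives $|h_l(t)|^2\le q_l^\nu e_l^\nu(t)$. By the Cauchy--Schwarz inequality and (\ref{eq:D}),
$$
|\mu_l^L(t)-\mu_l^\nu(t)|^2=\Big|\E\Big[\sum_{t'<t}h_{Z_{t'+1}}(t')\,\Big|\,Z_t=l\Big]\Big|^2\le\E\Big[\sum_{t'<t}q^\nu_{Z_{t'+1}}\,\Big|\,Z_t=l\Big]\,D_l^\nu(t).
$$
The first factor on the right is $2^{-(L-1)}$ times the expected number of marked steps. By A4 it is at most $1$. \epf

We now chain these estimates at the time when the walk meets the most violated constraint.

\begin{lem}\label{lem:chain}
Run the flipping phase of block $m$, with its random scale, from a deterministic state $y$. Let $\Phi=B(T-1)\cdots B(0)$. Then for all $i\in\mathcal V$ and $z\in X_0$,
$$
\E|x_i(T)-z|^2\le\sum_j\Phi_{ij}\Big(|y_j-z|^2-\frac{\theta_m}{50L^2}\,G(y_j)\Big).
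$$
\end{lem}
\pf Start the marked walk at $(i,T)$, so that $\Pb(Z_0=j)=\Phi_{ij}$. The proof has three steps.

\medskip
\noindent{\it Step 1.} Define the progress at scale $\nu$ and the total progress by
$$
\Delta^\nu=\sum_j\Phi_{ij}|y_j-z|^2-v_i^\nu(T),\qquad\Delta=\sum_{\nu=0}^L\Delta^\nu .
$$
Lemma \ref{lem:step}(iii) gives $\Delta^\nu\ge D_i^\nu(T)\ge0$. The run at scale $L$ is deterministic and linear, and $\mu_l^L(t)=\E[y_{Z_0}\,|\,Z_t=l]$. With $\bar y=\mu_i^L(T)=\E y_{Z_0}$, we have
\begin{equation}\label{eq:DL}
\Delta^L=\E|y_{Z_0}-\bar y|^2 .
\end{equation}

\noindent{\it Step 2.} Choose $l$ with $2\varphi_l(\bar y)=G(\bar y)$. Let $\mathcal H$ be the event that some step is marked at $l$, so that $\Pb(\mathcal H)\ge\theta_m$. On $\mathcal H$, let $\sigma$ be the first such step that the walk makes, that is, the one with the largest index. Given $\sigma=t$, the rest of the walk is a marked walk started at $(l,t)$. For a random variable $\xi$ defined on $\mathcal H$, write $\|\xi\|^2=\E[|\xi|^2;\mathcal H]$.

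By convexity, $2r_l\varphi_l(\mu_l^0(t))\le e_l^0(t)$. Also $\Pb(\sigma=t)\le r_l\Pb(Z_{t+1}=l)$. Therefore
\begin{equation}\label{eq:top}
\Big\|\sqrt{2\varphi_l(\mu_l^0(\sigma))}\Big\|^2\le\sum_{t<T}\Pb(Z_{t+1}=l)\,e_l^0(t)\le D_i^0(T)\le\Delta^0 .
\end{equation}
By (\ref{eq:D}) and the Markov property,
$$
\E[D_l^\nu(\sigma);\mathcal H]=\E\Big[\sum_{t<\sigma}e^\nu_{Z_{t+1}}(t);\mathcal H\Big]\le D_i^\nu(T)\le\Delta^\nu .
$$
So Lemma \ref{lem:adjacent} yields
\begin{equation}\label{eq:middle}
\|\mu_l^\nu(\sigma)-\mu_l^{\nu+1}(\sigma)\|^2\le4(\Delta^\nu+\Delta^{\nu+1}),\qquad0\le\nu<L .
\end{equation}
Finally, $\mu_l^L(t)=\E[y_{Z_0}\,|\,\sigma=t]$ whenever $\Pb(\sigma=t)>0$. Jensen's inequality and (\ref{eq:DL}) give
\begin{equation}\label{eq:bottom}
\|\mu_l^L(\sigma)-\bar y\|^2\le\Delta^L .
\end{equation}

\noindent{\it Step 3.} Since $\sqrt{2\varphi_l}$ is $1$-Lipschitz, on $\mathcal H$ we have
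$$
\sqrt{G(\bar y)}\le\sqrt{2\varphi_l(\mu_l^0(\sigma))}+\sum_{\nu<L}|\mu_l^\nu(\sigma)-\mu_l^{\nu+1}(\sigma)|+|\mu_l^L(\sigma)-\bar y| .
$$
There are $L+2$ terms on the right. Square, apply the Cauchy--Schwarz inequality, and integrate over $\mathcal H$. By (\ref{eq:top})--(\ref{eq:bottom}),
$$
\theta_mG(\bar y)\le8(L+2)\Delta .
$$
Moreover, $G(y_j)\le2G(\bar y)+2|y_j-\bar y|^2$. With (\ref{eq:DL}), $\theta_m\le1$ and $L\ge2$, this gives
$$
\theta_m\sum_j\Phi_{ij}G(y_j)\le(16L+34)\Delta\le50L^2\,\frac{\Delta}{L+1}.
$$
The scale is uniform, so $\Delta/(L+1)$ is the expected progress of the phase. The lemma follows. \epf

Say that block $m$ has {\it radius at most $\rho$} if there is a random point $z\in X_0$, determined by the choices made before time $2Tm$, such that $\E|x_i(2Tm)-z|^2\le\rho^2$ for all $i$. Later choices are independent of $z$ and $x(2Tm)$, so (\ref{eq:mono}) then gives
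\begin{equation}\label{eq:later}
\E|x_i(k)-z|^2\le\rho^2\qquad\mbox{for all $i$ and all }k\ge2Tm .
\end{equation}
Block $0$ has radius at most $\rho_0$. Write $S(m,m')=\theta_m+\dots+\theta_{m'-1}$.

\begin{prop}\label{prop:set}
Let the problem be $(\kappa,\delta)$-regular, and let block $m_0$ have radius at most $\rho$. If $S(m_0,m_1)>0$, then for all $i$,
$$
\E|x_i(2Tm_1)|_{X_0}^2\le\frac{50\kappa^2L^2\rho^2}{S(m_0,m_1)}+\delta^2 .
$$
\end{prop}
\pf Let $z$ be as in the definition of the radius. For $m\ge m_0$, let $V^m,U^m,g^m\in\R^n$ have the entries
$$
V_i^m=\E|x_i(2Tm)-z|^2,\qquad U_i^m=\E|x_i(2Tm)|_{X_0}^2,\qquad g_i^m=\E\,G(x_i(2Tm)).
$$
Let $\Phi_m$ and $\Psi_m$ be the expected products of the matrices $W(k)$ over the flipping phase and the sticking phase of block $m$. In a flipping phase, given the scale, the $W(k)$ are independent with means $B(k)$. So $\Phi_m$ is the matrix in Lemma \ref{lem:chain}. Put $\Pi_m=\Psi_m\Phi_m$ and $\gamma_m=\theta_m/(50L^2)$.

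Apply Lemma \ref{lem:chain} conditionally on the past. Together with (\ref{eq:mono}) and (\ref{eq:reg}), it gives
$$
V^{m+1}\le\Pi_m(V^m-\gamma_mg^m),\qquad U^{m+1}\le\Pi_mU^m,\qquad\kappa^2g^m\ge U^m-\delta^2\one .
$$
The matrices $\Pi_m$ are stochastic, so iteration yields
\begin{align*}
0\le\kappa^2V^{m_1}&\le\kappa^2\rho^2\one-\sum_{m=m_0}^{m_1-1}\gamma_m\,\Pi_{m_1-1}\cdots\Pi_m\,(U^m-\delta^2\one)\\
&\le\kappa^2\rho^2\one-\frac{S(m_0,m_1)}{50L^2}\,(U^{m_1}-\delta^2\one).
\end{align*}
Rearranging proves the proposition. \epf

\subsection{Consensus Analysis}

Plain averaging can need far more than $H$ steps to reach consensus. The sticking phases avoid this, because a single stubborn agent attracts all the others within a hitting time.

\begin{lem}\label{lem:stick}
Let $W$ be the product of the matrices $W(k)$ over blocks $m_1,\dots,m_2-1$. Then
$$
\E\tau(W)\le\exp\big(-S(m_1,m_2)/(9L)\big).
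$$
\end{lem}
\pf Consider the sticking phase of block $m$. With probability $1/(L+1)$ its scale is $\nu=\lceil\log_2n\rceil$, so that $1/(2n)<2^{-\nu}\le1/n$. Given this scale, exactly one agent is stubborn with probability
$$
n2^{-\nu}(1-2^{-\nu})^{n-1}\ge\tfrac12(1-1/n)^{n-1}\ge1/6 .
$$
If this agent is $l$, the product over the phase is the transition matrix of the backward walk stopped at $l$. All entries of its $l$th column are at least $\theta_m$. The expected ergodicity coefficient of the phase is thus at most $1-\theta_m/(6(L+1))\le\exp(-\theta_m/(9L))$. The phases are independent and $\tau$ is submultiplicative, which proves the lemma. \epf

\begin{prop}\label{prop:cons}
Let the problem be $(\kappa,\delta)$-regular, and let block $m_0$ have radius at most $\rho$. If $S(m_0,m_1)\ge400\kappa^2L^2$ and $S(m_1,m_2)\ge32L$, then block $m_2$ has radius at most $(\rho^2/2+2\delta^2)^{1/2}$.
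\end{prop}
\pf Let $z$ be the point associated with block $m_0$. Put $\zeta_j=P_{X_0}(x_j(2Tm_1))$, and let $W$ be as in Lemma \ref{lem:stick}. The matrix $W$ is independent of $z$ and $x(2Tm_1)$. By (\ref{eq:path}) and Proposition \ref{prop:set},
$$
\E|x_i(2Tm_2)-(W\zeta)_i|^2\le\rho^2/8+\delta^2 .
$$
Take $z'=(W\zeta)_1\in X_0$. Then $(W\zeta)_i-z'=\sum_j(W_{ij}-W_{1j})(\zeta_j-z)$, so
$$
|(W\zeta)_i-z'|^2\le2\tau(W)\sum_j|W_{ij}-W_{1j}|\,|\zeta_j-z|^2 .
$$
Since $P_{X_0}$ is nonexpansive, (\ref{eq:later}) gives $\E|\zeta_j-z|^2\le\rho^2$. By independence and Lemma \ref{lem:stick},
$$
\E|(W\zeta)_i-z'|^2\le4\rho^2\,\E[\tau(W)^2]\le4\rho^2\exp(-32/9)\le\rho^2/8 .
$$
The two estimates give $\E|x_i(2Tm_2)-z'|^2\le\rho^2/2+2\delta^2$. \epf

\noindent{\it Proof of Theorem \ref{thm:main}.} Let the problem be $(\kappa,\delta)$-regular. Apply Proposition \ref{prop:cons} repeatedly from block $0$, each time with the smallest admissible $m_1$ and $m_2$. Since $\theta_m\le1$, each application uses blocks whose $\theta_m$ sum to at most
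$$
400\kappa^2L^2+32L+2\le420\kappa^2L^2 .
$$
At least $a=\lfloor\Theta(k)/(420\kappa^2L^2)\rfloor$ applications are therefore complete by time $k$. By (\ref{eq:later}), there is a random $z\in X_0$ with
\begin{equation}\label{eq:epoch}
\E|x_i(k')-z|^2\le2^{-a}\rho_0^2+4\delta^2\qquad\mbox{for all $i$ and all }k'\ge k .
\end{equation}

Let $R(k)=\min_{w\in X_0}\max_i|x_i(k)-w|$. By (\ref{eq:mono}), $R(k)$ is nonincreasing, and all states after time $k$ lie within $R(k)$ of one point of $X_0$. By (\ref{eq:epoch}), $\lim_k\E R(k)^2\le4n\delta^2$. Every $\delta>0$ is admissible for some $\kappa$, so $R(k)\to0$ a.s. Hence the states converge a.s. to a common limit $x_\infty\in X_0$.

By Fatou's lemma, the bound in (\ref{eq:epoch}) also holds for $\E|x_\infty-z|^2$. Therefore $\E|x_i(k)-x_\infty|^2\le4(2^{-a}\rho_0^2+4\delta^2)$, which gives the stated estimate. \epf

\subsection{Fixed Networks}

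\noindent{\it Proof of Theorem \ref{thm:fixed}.} By (\ref{eq:return}), both choices of rates satisfy $1/(4\pi_l(H+1))\le r_l\le1/4$. The marked walk is now time-homogeneous, and we let it run indefinitely. It has stationary distribution $\pi$ and hitting time $2H$.

After a step marked at $l$, the walk is at $l$. These steps thus form a renewal process. Their long-run frequency is $\pi_lr_l$, so the mean gap between them is $1/(\pi_lr_l)\le4(H+1)$. From any node, the expected number of steps up to and including the first mark at $l$ is at most
$$
2H+4(H+1)\le10H .
$$
Markov's inequality gives $\theta_m\ge1/2$.

It remains to check A4. For $r_l=1/4$ it is immediate, since $T\ge n$. For $r_l=1/(4\pi_l(H+1))$, let $M$ be the number of marks at $l$ in the first $T$ steps. The $M$ gaps that follow these marks end at the first mark after step $T$. Wald's identity gives
$$
4(H+1)\,\E M\le T+10H\le31H .
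$$
So $\E M\le8$ for each $l$, and $N=8n$ is valid.

Thus $L=O(\ln n)$ for the first choice of rates and $L=O(\ln(H+1))$ for the second. In both cases $\Theta(k)\ge k/(84H)-1/2$, and Theorem \ref{thm:main} completes the proof. \epf

The proof remains valid if $H$ is replaced throughout by any upper bound for it.

\section{Lower Bounds}

In this section, we show that each factor in Theorem \ref{thm:fixed} is needed. For $0<\lambda\le1$, let $C_{n,\lambda}$ be the directed cycle with $a_{i,i-1}=\lambda$ and $a_{ii}=1-\lambda$, where indices are taken modulo $n$. Its hitting time is $H=(n-1)/\lambda$. By (\ref{eq:return}), these cycles realize all possible pairs $(n,H)$.

\begin{thm}\label{thm:lower}
Let $\kappa\ge3$. The following hold for $\kappa$-regular problems in $\R^2$ with $\rho_0=1$ and with projections as local steps.

(i) On every fixed network there is a problem such that, for every decision rule, every sample path, and all $i$ and $k$,
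$$
|x_i(k)|_{X_0}\ge\frac16\exp\Big(-\frac{10k}{\kappa^2H}\Big).
$$

(ii) On $C_{n,\lambda}$ there are $n$ problems such that, for every oblivious rule and all $i$ and $k$, one of them satisfies
$$
\E|x_i(k)|_{X_0}\ge\frac12\exp\Big(-\frac{280k}{\kappa^2H\ln^2n}\Big).
$$
\end{thm}

Since $|x_i(k)-x_\infty|\ge|x_i(k)|_{X_0}$, Theorems \ref{thm:fixed} and \ref{thm:lower} combine as follows.

\begin{cor}\label{cor:sharp}
There are absolute constants $c_1,c_2>0$ with the following property. Let $\kappa\ge3$ and $0<\varepsilon\le1/36$, and let $K^\ast$ be the least convergence time $K(\kappa,\varepsilon)$ of an oblivious rule on a given fixed network. Then
$$
c_1\,\kappa^2H\ln\frac1\varepsilon\ \le\ K^\ast\ \le\ c_2\,\kappa^2H\ln^2n\,\ln\frac1\varepsilon .
$$
The lower bound holds for non-oblivious rules as well. On each $C_{n,\lambda}$ we have $K^\ast\ge c_1\kappa^2H\ln^2n\,\ln(1/\varepsilon)$.
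\end{cor}

\subsection{Line Problems}

Put $\alpha=2\arcsin(1/\kappa)$. For $\kappa\ge3$ we have $\alpha<0.68$ and $\alpha^2\le5/\kappa^2$. In a {\it line problem}, each $X_i$ is either $\R^2$ or the line through the origin at an angle $\alpha_i\in[0,\alpha]$, and both angles $0$ and $\alpha$ occur. All agents start at $(1,0)^T$. Then $X_0=\{0\}$ and $\rho_0=1$. Every line through the origin makes an angle of at least $\alpha/2$ with one of the two extreme lines, so the problem is $\kappa$-regular.

Fix the choices made before time $k$. The {\it trace} is the backward walk from $(i,k)$ with transition matrices $W(t)$. It stays at an agent that takes a local step. At an agent that averages, it makes an $A$-transition with probability $s$ and otherwise stays. We construct it from a Markov chain $Y_0=i,Y_1,Y_2,\dots$ with matrix $A$, using the next transition of $Y$ whenever one is needed. The trace then follows an initial part of $Y_0,\dots,Y_k$, with pauses.

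Let $i_1,\dots,i_M$ be the agents at which the trace meets a projection onto a line, in the order met. Put
$$
Q=\sum_{a=1}^{M-1}(\alpha_{i_{a+1}}-\alpha_{i_a})^2 .
$$

\begin{lem}\label{lem:trace}
For fixed choices, $|x_i(k)|\ge\frac12\exp(-\E Q)$. For random choices, $\E|x_i(k)|\ge\frac12\exp(-\E Q)$, where $\E Q$ also averages over the choices.
\end{lem}
\pf All updates are linear, so induction on $k$ gives $x_i(k)=\E[P_{X_{i_1}}\cdots P_{X_{i_M}}(1,0)^T]$. The first coordinate of the vector inside the expectation is $1$ if $M=0$. Otherwise it is
$$
\cos\alpha_{i_1}\,\cos\alpha_{i_M}\prod_{a<M}\cos(\alpha_{i_{a+1}}-\alpha_{i_a})\ge\frac12\exp(-Q),
$$
because $\cos^2\alpha\ge1/2$ and $\cos t\ge\exp(-t^2)$ for $|t|\le\alpha$. Both claims follow from Jensen's inequality. \epf

\subsection{Arbitrary Rules}

\noindent{\it Proof of Theorem \ref{thm:lower}(i).} Choose nodes $u,w$ with $H_{uw}=H$. Let $\alpha_u=\alpha$ and $\alpha_w=0$, and let $X_j=\R^2$ for the other agents. Fix any sequence of choices.

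A {\it passage} of $Y$ begins at its first visit to $u$ and ends at its next visit to $w$. The next passage begins at the following visit to $u$, and so on. Let $M'$ be the number of passages that begin by time $k$. In the list $i_1,\dots,i_M$, each change from $u$ to $w$ requires the end of a passage, and each change from $w$ to $u$ requires the beginning of one. Hence $Q\le2\alpha^2M'$.

Each passage has mean length $H$. All $M'$ passages are over at the first visit to $w$ at or after time $k$. Wald's identity gives $H\,\E M'\le k+H$, and so
$$
\E Q\le2\alpha^2+\frac{10k}{\kappa^2H}.
$$
Since $\frac12\exp(-2\alpha^2)\ge\frac16$, Lemma \ref{lem:trace} proves the claim. \epf

\subsection{Oblivious Rules}

We use a logarithmic profile of angles, on which all spacings between projections are inefficient. For $j\in\mathbb Z_n$, let $\|j\|$ be the cyclic distance from $j$ to $0$, and put $\psi(j)=\ln(1+\|j\|)$.

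\begin{lem}\label{lem:log}
For every integer $\ell\ge0$, we have $\sum_{j\in\mathbb Z_n}(\psi(j+\ell)-\psi(j))^2\le14\ell$.
\end{lem}
\pf Let $b=1+\min\{\|j\|,\|j+\ell\|\}$. The two distances differ by at most $\ell$, so $|\psi(j+\ell)-\psi(j)|\le\ln(1+\ell/b)$. Each value of $b$ arises from at most four values of $j$. The sum is therefore at most
$$
4\sum_{b\ge1}\ln^2(1+\ell/b)\le4\ell\int_0^\infty\ln^2(1+1/x)\,dx=8\ell\sum_{b\ge1}b^{-2}\le14\ell .
$$
\epf

\noindent{\it Proof of Theorem \ref{thm:lower}(ii).} Let $\Lambda=\ln(1+\lfloor n/2\rfloor)\ge\frac12\ln n$. For each $o\in\mathbb Z_n$, consider the line problem with
$$
\alpha_j=\alpha\,\psi(j-o)/\Lambda,\qquad j\in\mathbb Z_n .
$$
Choose $o$ uniformly at random. The rule is oblivious and all sets are lines, so the choices, the trace and the list $i_1,\dots,i_M$ are independent of $o$.

Let $\ell_a$ be the number of arcs of the cycle that the trace crosses between its $a$th and $(a+1)$st projections. By Lemma \ref{lem:log}, the average of $Q$ over $o$ is at most $14\alpha^2\sum_a\ell_a/(n\Lambda^2)$. The sum $\sum_a\ell_a$ is at most the number of arcs crossed by $Y_0,\dots,Y_k$, whose mean is $\lambda k$. Hence
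$$
\E Q\le\frac{56\alpha^2\lambda k}{n\ln^2n}\le\frac{280k}{\kappa^2H\ln^2n}.
$$
By Lemma \ref{lem:trace} and Jensen's inequality, the claimed bound holds on average over $o$. It therefore holds for some $o$. \epf

\section{Bidirectional Graphs}

In this section, we show that one scale suffices under the following additional assumption.

\medskip
\noindent{\bf A5} {\it (Reversibility)} The network is fixed, and $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$.
\medskip

This covers symmetric weights and equal-neighbor weights on connected bidirectional graphs. The argument is a standard use of the Dirichlet form. We include it to show that the logarithms above are caused by nonreversibility.

\begin{prop}\label{prop:rev}
Let A5 hold and let the problem be $\kappa$-regular. Use (\ref{eq:alg}) at all times, with the constant probability $1/4$ in place of $q_i^\nu$. Then $F(k)=\min_{z\in X_0}\sum_i\pi_i|x_i(k)-z|^2$ satisfies
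$$
\E F(k)\le\Big(1-\frac1{68\kappa^2H}\Big)^k\rho_0^2 .
$$
\end{prop}
\pf Condition on $x=x(k)$, and put
$$
\mathcal D=\frac16\sum_{i,j}\pi_ia_{ij}|x_i-x_j|^2+\frac12\sum_i\pi_i\varphi_i(x_i).
$$
Lemma \ref{lem:step}(iii) and the stationarity of $\pi$ give $\E[F(k+1)\,|\,x]\le F(k)-\mathcal D$. For a reversible chain, the extremal characterization of commute times \cite[Chapter 3]{af}, applied to each coordinate, states that
$$
|x_l-x_1|^2\le(H_{l1}+H_{1l})\cdot\frac12\sum_{i,j}\pi_ia_{ij}|x_i-x_j|^2 .
$$
So $|x_l-x_1|^2\le6H\mathcal D$. By (\ref{eq:return}), $2\varphi_l(x_l)\le4\mathcal D/\pi_l\le8H\mathcal D$. Lemma \ref{lem:convex}(i) now gives $G(x_1)\le28H\mathcal D$. With $z=P_{X_0}(x_1)$ we obtain
$$
F(k)\le12H\mathcal D+2\kappa^2G(x_1)\le68\kappa^2H\mathcal D ,
$$
and the claim follows by induction. \epf

By Theorem \ref{thm:lower}(i), this exponent is optimal up to a constant among all decision rules.

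\section{Example}

In this section, we compare the algorithms on $C_{n,1/2}$. For $n=3$ this is the network of the experiment in \cite{sj}. Here $H=2(n-1)$ and $\pi$ is uniform.

\begin{prop}\label{prop:cycle}
Let $n\ge4$ and $\kappa\ge3$. For each of the following rules on $C_{n,1/2}$, all with $s=1$, there is a $\kappa$-regular line problem with $\E|x_i(k)|_{X_0}\ge\frac16\exp(-90k/(\kappa^2\Gamma))$ for all $i$ and $k$.

(i) For deterministic alternation of averaging and projection, $\Gamma=n^2$.

(ii) For independent coins with projection probabilities at least $q>0$, $\Gamma=qn^2$.

(iii) For independent coins with arbitrary time-invariant projection probabilities $q_1,\dots,q_n$, $\Gamma=n^{3/2}$.
\end{prop}
\pf For (i) and (ii), take $\alpha_j=\alpha\|j\|/\lfloor n/2\rfloor$. With $\ell_a$ as in Section 5.3, we have $Q\le9\alpha^2n^{-2}\sum_a\ell_a^2$. In case (i), $\ell_a\le1$, so $\sum_a\ell_a^2\le k$.

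In case (ii), average over the coins as well. Each step of the trace is then a projection with conditional probability at least $q$. For each of its $k$ steps, count the consecutive averaging steps that begin with this step. Each count has mean at most $1/q$. A maximal run of $g$ averaging steps contributes $g(g+1)/2$ to the sum of the counts, and it crosses at most $g$ arcs. Hence $\E\sum_a\ell_a^2\le2k/q$. Lemma \ref{lem:trace} now gives (i) and (ii).

For (iii), apply (ii) if all $q_j\ge n^{-1/2}$. Otherwise choose $u$ with $q_u<n^{-1/2}\le1/2$. Let $\alpha_u=\alpha$, and let $\alpha_j=0$ for $j\ne u$. The trace makes at most $1+k/n$ separate stays at $u$. Each stay contains a projection with conditional probability at most $q_u/(q_u+(1-q_u)/2)\le2q_u$, and such a stay adds at most $2\alpha^2$ to $Q$. Thus
$$
\E Q\le4\alpha^2q_u(1+k/n)\le2\alpha^2+\frac{20k}{\kappa^2n^{3/2}},
$$
and Lemma \ref{lem:trace} applies again. \epf

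The table lists the resulting convergence times, divided by $\kappa^2\ln(1/\varepsilon)$.

\begin{center}
\begin{tabular}{ll}
\hline
Decision rule on the directed cycle & Convergence time\\
\hline
Deterministic projected consensus \cite{nop} & $\Omega(n^2)$\\
Randomized algorithm of \cite{sj}, with $p$ independent of $n$ & $\Omega(n^2)$\\
Best time-invariant probabilities & $\Omega(n^{3/2})$\\
Multiscale algorithm & $O(n\log^2n)$\\
Every oblivious rule & $\Omega(n\log^2n)$\\
\hline
\end{tabular}
\end{center}

So the advantage of the deterministic algorithm seen for three nodes is reversed, in the worst case, on large cycles. The comparison is asymptotic in $n$, and we have not optimized the constants.

\section{Conclusions}

We studied how agents should choose between averaging and local computation in order to reach an optimal consensus. On every fixed network the best convergence time is $\kappa^2H\log(1/\varepsilon)$, up to a factor of order at most $\log^2n$. For oblivious rules this factor is exactly of order $\log^2n$ on directed cycles. It is attained by drawing the projection probability from a dyadic range, and no constant probabilities attain it there. For reversible weights, a constant probability already gives the optimal exponent.

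The lower bounds concern updates of the form (\ref{eq:rule}) with a given weight matrix. They do not cover methods that use momentum, relay other agents' data, or redesign the weights. It remains open to determine the exact factor between $1$ and $\log^2n$ for each directed network, and to decide whether the optimal order can be reached without common randomness.

\begin{thebibliography}{99}

\bibitem{sj} G. Shi and K. H. Johansson. Randomized optimal consensus of multi-agent systems. {\em Automatica}, vol. 48, no. 12, 3018--3030, 2012. arXiv:1108.3223.

\bibitem{seneta} E. Seneta. {\em Non-negative Matrices and Markov Chains}. Springer, 1981.

\bibitem{nesterov} Y. Nesterov. {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{af} D. Aldous and J. A. Fill. {\em Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\bibitem{ks} B. S. Kashin and A. A. Saakyan. {\em Orthogonal Series}. American Mathematical Society, 1989.

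\bibitem{tsi} J. Tsitsiklis, D. Bertsekas and M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. {\em IEEE Trans. Automatic Control}, vol. 31, 803--812, 1986.

\bibitem{jad} A. Jadbabaie, J. Lin and A. S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. {\em IEEE Trans. Automatic Control}, vol. 48, 988--1001, 2003.

\bibitem{mor} L. Moreau. Stability of multiagent systems with time-dependent communication links. {\em IEEE Trans. Automatic Control}, vol. 50, 169--182, 2005.

\bibitem{nop} A. Nedi\'c, A. Ozdaglar and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. {\em IEEE Trans. Automatic Control}, vol. 55, 922--938, 2010.

\bibitem{lou} Y. Lou, G. Shi, K. H. Johansson and Y. Hong. An approximate projected consensus algorithm for computing intersection of convex sets. arXiv:1205.5927, 2012.

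\bibitem{mou} S. Mou, J. Liu and A. S. Morse. A distributed algorithm for solving a linear algebraic equation. {\em IEEE Trans. Automatic Control}, vol. 60, 2863--2878, 2015.

\bibitem{nl} A. Nedi\'c and J. Liu. Lyapunov approach to consensus problems. arXiv:1407.7585, 2014.

\bibitem{touri} B. Touri and A. Nedi\'c. Product of random stochastic matrices. {\em IEEE Trans. Automatic Control}, vol. 59, 437--448, 2014.

\bibitem{kol} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. {\em Proc. ICML}, 2020.

\bibitem{liang1} L. Liang, X. Chen, G. Luo and K. Yuan. Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks. arXiv:2506.04600, 2025.

\bibitem{liang2} L. Liang, Y. Song and K. Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

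\bibitem{hr} F. Hanzely and P. Richt\'arik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.

\bibitem{proxskip} K. Mishchenko, G. Malinovsky, S. Stich and P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! {\em Proc. ICML}, 2022.

\bibitem{oswald} P. Oswald. On the convergence rate of SOR: a worst case estimate. {\em Computing}, vol. 52, 245--255, 1994.

\bibitem{oz} P. Oswald and W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727, 2015.

\bibitem{even} M. Even. Stochastic gradient descent under Markovian sampling schemes. {\em Proc. ICML}, 2023. arXiv:2302.14428.

\bibitem{hen} H. Hendrikx. A principled framework for the design and analysis of token algorithms. {\em Proc. AISTATS}, 2023.

\bibitem{dl} R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. {\em Proc. ICML}, 2022.

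\bibitem{bgi} R. Bar-Yehuda, O. Goldreich and A. Itai. On the time-complexity of broadcast in multi-hop radio networks: an exponential gap between determinism and randomization. {\em J. Computer and System Sciences}, vol. 45, 104--126, 1992.

\bibitem{bb} H. H. Bauschke and J. M. Borwein. On projection algorithms for solving convex feasibility problems. {\em SIAM Review}, vol. 38, 367--426, 1996.

\end{thebibliography}
\end{document}
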